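\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\T}{\mathsf T}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}

\title{Sample Complexity of Purity Estimation with\\ Limited Classical and Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study purity estimation in the two-copy reset model when classical memory is also limited.
The learner may hold an \(r\)-dimensional quantum register within each pair of copies, but only \(s\) classical bits between pairs.
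Adaptive measurements, a clock, and a read-only random seed are free.
For \(d=2^n\), \(r=2^k\le d\), sufficiently small additive error \(\eps\), and \(s\ge C\log(d/\eps)\), we show that \(O(B)\) copies suffice, where
\[
B=\max\left\{\frac1{\eps^2},\ \min\left\{\frac{\sqrt d}{\eps},\frac d{r\eps^2}\right\},\ \frac{d}{(r+s/n)\,\eps^2}\right\}.
\]
Our main contribution is a lower bound.
It matches \(B\) up to a constant when \(B\le d^{1-\gamma}\) for a fixed \(\gamma>0\).
It matches \(B\) up to polylogarithmic factors when \(B\le d\), when \(r=1\), or when \(s\) is polylogarithmic in \(d/\eps\).
Tightness in the remaining range is open.
The proof uses a score identity for the memory state and a simulation of adaptive single-copy measurements on a depolarized pure state from one Gaussian observation.
The bounds extend to identifying the purest of \(K\) states, given a lower bound on the purity gap and slightly more memory.
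\end{abstract}

\section{Introduction}

The purity \(\tr(\rho^2)\) of an \(n\)-qubit state is a standard example of a quantity that becomes easier to estimate with quantum memory.
Write \(d=2^n\) and let \(\eps\) be the additive error.
The SWAP test needs \(O(\eps^{-2})\) copies \citep{ekert}, while counting collisions among single-copy outcomes needs \(O(\max\{\eps^{-2},\sqrt d/\eps\})\) \citep{all}.
Suppose that a register of dimension \(r=2^k\) may be kept between the two copies of each pair.
The upper bound of \citet{gong} and the lower bound of \citet{li} then show that the optimal number of copies has order
\[
R_{d,r}(\eps)=\max\left\{\eps^{-2},\min\left\{\sqrt d/\eps,\ d/(r\eps^2)\right\}\right\}.
\]
By this formula, the first \(n/2\) qubits of memory are useless, and all of them are useless once \(\eps\le d^{-1/2}\).

These conclusions treat classical memory as free, and the two optimal estimators use it very differently.
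The estimator with cost \(d/(r\eps^2)\) keeps one counter.
The collision estimator stores about \(\min\{\sqrt d/\eps,d\}\) outcomes, a number exponential in \(n\).
We ask how far this storage can be reduced.

Classical streaming lower bounds do not answer the question.
The purity of a diagonal state can be estimated from \(O(\eps^{-2})\) samples with \(O(\log(d/\eps))\) bits, by comparing consecutive samples.
A hard instance must therefore hide its eigenbasis, and the proof must cover a learner that uses its memory to choose each measurement.

\subsection{Main Results}

\noindent\textbf{Purity estimation.}
Let the learner keep \(s\ge C\log(d/\eps)\) classical bits between pairs, and define
\begin{equation}\label{eq:rate}
B=B_{d,r,s}(\eps)=\max\left\{R_{d,r}(\eps),\ \frac d{(r+s/n)\,\eps^2}\right\}.
\end{equation}
For sufficiently small \(\eps\), Theorem~\ref{thm:main} shows that \(O(B)\) copies suffice and gives the matching lower bounds in Table~\ref{tab:results}.
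In these regimes the two memories enter through the sum \(r+s/n\), so a \(k\)-qubit register is worth about \(2^k\) stored outcomes.

Two consequences hold at every sufficiently small \(\eps\).
First, a single-copy estimator that attains the rate \(R_{d,1}(\eps)\) needs \(\widetilde\Omega(\min\{\sqrt d/\eps,d\})\) bits.
The storage of the collision estimator is thus nearly optimal.
Second, when \(s\) is polylogarithmic in \(d/\eps\), the sample complexity is \(\widetilde\Theta(d/(r\eps^2))\) for every \(r\).
The regimes in which quantum memory is useless then disappear, up to polylogarithmic factors.

\begin{table}[htbp]
\caption{Purity estimation in the two-copy reset model for sufficiently small \(\eps\).
Our rows assume \(s\ge C\log(d/\eps)\).
Tildes hide factors polylogarithmic in \(d/\eps\).}
\label{tab:results}
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Classical memory}&\textbf{Reference}&\textbf{Regime}&\textbf{Sample complexity}\\
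\midrule
Unlimited&\citet{gong,li}&All&\(\Theta(R_{d,r}(\eps))\)\\
\midrule
\(s\) bits&This work (Theorem~\ref{thm:main})&\(B\le d^{1-\gamma}\), fixed \(\gamma>0\)&\(\Theta(B)\)\\
&&\(B\le d\)&\(\widetilde\Theta(B)\)\\
&&\(r=1\)&\(\widetilde\Theta(B)\)\\
&&\(s=\operatorname{polylog}(d/\eps)\)&\(\widetilde\Theta(d/(r\eps^2))\)\\
\bottomrule
\end{tabular}
\end{table}

We do not prove that \(B\) is tight everywhere.
A polynomial gap can remain when \(B>d\) and both \(r\) and \(s\) are large.

\noindent\textbf{Purest state identification.}
Consider \(K\) sources whose purity gap is at least a known, sufficiently small \(\Delta\), and let \(s\ge C\log^2(Kd/\Delta)\).
Theorem~\ref{thm:id} shows that the optimal copy budget is \(KB_{d,r,s}(\Delta)\) in the same regimes, up to one further factor of \(\log K\).

\subsection{Overview of Techniques}

\noindent\textbf{Purity estimation.}
We use the hard family of \citet{li}, a mixture of \(I/d\) with a hidden Haar direction \(\psi\) of weight \(\theta\).
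Their spherical identity bounds the information about \(\theta\) through the gradient, in \(\psi\), of the log-likelihood of the whole past.
We replace this by the corresponding gradient for the current memory state.
An \(s\)-bit state can retain only a small part of the full gradient.
This gives a sharp bound for experiments much shorter than \(d\) rounds, and a nearly sharp one up to \(d\) rounds.

In longer experiments the memory can encode features of \(\psi\) very precisely, and this argument weakens.
We therefore cut the experiment into blocks of \(d\) rounds and reveal \(\psi\) at the end.
Information then adds over blocks.
The price is that the spherical Laplacian of each block's output law no longer integrates to zero.
We must bound it for all \(2^s\) starting states at once, because the starting state depends on \(\psi\).

For \(r=1\), we show that a whole adaptive block can be simulated from one Gaussian observation of \(\sqrt d\,\psi\), with precision only \(O(n^2)\) per coordinate.
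Conditioning on an intermediate noise level then turns the Laplacian term into a quadratic form in a uniformly random direction, which concentrates.
For general \(r\), we use a Riesz transform inequality instead and lose a power of \(s\).

\noindent\textbf{Purest state identification.}
We reduce to testing a rarely sampled source.
The tester simulates the other sources and stores the simulated clock.

\subsection{Related Work}

\noindent\textbf{Quantum memory and purity.}
\citet{cgy} determine the quantum memory tradeoff for purity testing in the reset model, and \citet{gong} and \citet{li} determine it for estimation.
\citet{as} prove an exponential lower bound for purity testing when the register is never reset.
All these works allow an unlimited classical record.
The closest is \citet{li}, from which we take the hard family, the use of the spherical Laplacian, the local measurement bounds, and the capping reductions.

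\noindent\textbf{Estimation with bounded memory.}
\citet{cmvw} study the tradeoff between samples and space for classical collision probability.
\citet{dgkr} study it for uniformity testing.
Our upper bound uses their idea of comparing a small stored sample with a long stream, and their lower bound also recovers a logarithmic storage cost per sample.
Recent work on streaming entropy estimation \citep{entropy} proves a lower bound with the same inverse dependence on memory and squared accuracy as ours.
\citet{lrz} treat learners with both classical and quantum memory.
The samples in all these works are classical, so no measurement is chosen.

\noindent\textbf{Fisher information under compression.}
\citet{bho} bound the Fisher information of a short message through the tails of the score, and Lemma~\ref{lem:compress} is a martingale version of their argument.
\citet{wwd} track the score of a memory state in Gaussian mean estimation.
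Conditioning on a common Gaussian component follows the treatment of correlation estimation by \citet{hlps}.
Pooling adaptive Gaussian queries into one observation has a scalar counterpart in differential privacy \citep{st}.

\section{Problem Setup and Measurement Model}

Throughout, \(d=2^n\) and \(r=2^k\) with \(n\ge1\) and \(0\le k\le n\).
Logarithms are natural, and \(c,C\) are universal positive constants that may change between lines.
The norm \(\|\cdot\|\) is Euclidean for vectors and Frobenius for matrices.

\subsection{Two-Copy Reset Model with Bounded Classical Memory}

A round consumes two copies.
An instrument acts on the first and leaves a quantum register of dimension at most \(r\).
A POVM, which may depend on the first outcome, then acts on the register and the second copy.
No quantum system survives the round.

An \emph{\((r,s)\)-protocol} has a read-only random seed \(\omega\), independent of the input, and memory states \(M_0,M_1,\ldots\in\{0,1\}^s\), where \(s\ge1\).
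The seed determines \(M_0\).
The operations in round \(t\) are measurable functions of \((\omega,t,M_{t-1})\), and \(M_t\) is any randomized function of these and the two outcomes.
Workspace within a round and descriptions of measurements are not charged.

Given \((\omega,t,M_{t-1})\), we may regard \(M_t\) itself as the outcome of the round.
All outcome sets are then finite.

\subsection{Estimation and Identification Problems}

An estimator uses \((\omega,t,M_t)\) to decide whether to stop and what to output.
On every state \(\rho\), it must stop almost surely and be within \(\eps\) of \(\tr(\rho^2)\) with probability at least \(3/4\).
Let \(N^\star_{d,r,s}(\eps)\) be the infimum, over such estimators, of the worst-case expected number of copies.

In identification there are \(K\ge2\) sources, and \((\omega,t,M_{t-1})\) also selects the source that supplies both copies in round \(t\).
The purity of one source exceeds all others by at least a known \(\Delta\).
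Let \(T^\star_{K,d,r,s}(\Delta)\) be the least deterministic copy budget that always allows this source to be found with probability at least \(3/4\).

\section{Purity Estimation}

\subsection{Sample Complexity}

For \(B=B_{d,r,s}(\eps)\), let \(\Gamma=\Gamma_{d,r,s}(\eps)\) be the smallest applicable value among
\begin{equation}\label{eq:loss}
\left(\frac n{\log(e+d/B)}\right)^2\ \text{ if }B\le d,
\qquad n^5\ \text{ if }r=1,
\qquad 1+\frac{s^8}r\ \text{ in all cases}.
\end{equation}

\begin{theorem}[Sample complexity with two memories]\label{thm:main}
There are universal constants \(\eps_0,C_0>0\) such that, for \(0<\eps\le\eps_0\) and \(s\ge C_0\log(d/\eps)\),
\[
cB/\Gamma\le N^\star_{d,r,s}(\eps)\le CB.
\]
\end{theorem}

The first value in Equation~\eqref{eq:loss} is at most \(n^2\), and it is \(O(\gamma^{-2})\) when \(B\le d^{1-\gamma}\).
The theorem therefore gives all our rows in Table~\ref{tab:results}.
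Appendix~\ref{app:upper} proves the upper bound.

\subsection{Lower Bound under Adaptive Measurements}

\subsubsection{Hard Instance and Information Bound}

Let \(\psi\) be uniform on the unit sphere of \(\CC^d\cong\RR^{2d}\), drawn once, and set
\[
\rho_{\theta,\psi}=(1-\theta)I/d+\theta\,\psi\psi^\dagger,\qquad\theta\in[1/3,2/3].
\]
Its purity is \(1/d+(1-1/d)\theta^2\).
For a protocol with exactly \(J\ge1\) rounds, let \(Q_\theta\) be the law of \((\omega,M_J)\) averaged over \(\psi\).
Let \(I(Q_\theta)\) be its Fisher information about \(\theta\).
\citet{li} prove the following bound for the complete record, and hence for \(Q_\theta\):
\begin{equation}\label{eq:old}
I(Q_\theta)\le C\min\{J,(J^2+Jr)/d\}.
\end{equation}
Our bounds replace the term \(J^2/d\).
Define
\[
\kappa_J=\frac Jd+\frac{\log d}{\log^2(e+d/J)}.
\]

\begin{lemma}[Information in the final memory state]\label{lem:info}
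Every \(J\)-round \((r,s)\)-protocol satisfies the following for all \(\theta\in[1/3,2/3]\).
\begin{enumerate}
\item[(a)] \(I(Q_\theta)\le CJ(r+s\kappa_J)/d\).
\item[(b)] If \(r=1\), then \(I(Q_\theta)\le CJsn^4/d\).
\item[(c)] If \(s\ge n\), then \(I(Q_\theta)\le CJ(r+s^8)/d\).
\end{enumerate}
\end{lemma}

The seed does not depend on \(\theta\), so we fix it while proving the lemma.

\subsubsection{A Spherical Identity for the Memory State}

Given \((\theta,\psi)\), the memory is a Markov chain.
Write \(p_t(m'\mid m)\) for its transition probabilities and \(P_t(m)\) for the law of \(M_t\).
Since \(\rho_{\theta,\psi}\) has full rank, each of these functions is positive everywhere or identically zero.
We omit the zero ones.

Let \(\nabla\), \(\nabla^2\), and \(\Lap\) be the gradient, Hessian, and Laplacian on the sphere, and put \(\DD=\Lap+4d\theta\,\partial_\theta\).
Along the realized path define
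\[
g_t=\frac{\nabla p_t}{p_t},\qquad
w_t=\frac{\DD p_t}{p_t},\qquad
H_t=\frac{\nabla^2p_t}{p_t},\qquad
u_t=\frac{\nabla P_t(M_t)}{P_t(M_t)}.
\]
Expectations are taken at fixed \((\theta,\psi)\) unless stated otherwise.

\begin{proposition}[Score identity for the memory state]\label{prop:score}
For every \(t\) and \(m\),
\begin{align}
\nabla P_t(m)&=\E\Big[\ind\{M_t=m\}\sum_{j\le t}g_j\Big],\label{eq:grad}\\
\DD P_t(m)&=\E[\ind\{M_t=m\}Z_t],\qquad Z_t:=\sum_{j\le t}(w_j+2g_j\cdot u_{j-1}),\label{eq:score}\\
\nabla^2P_t(m)&=\E\Big[\ind\{M_t=m\}\sum_{j\le t}(H_j+g_ju_{j-1}^\T+u_{j-1}g_j^\T)\Big].\label{eq:hess}
\end{align}
\end{proposition}

\begin{proof}
All sides vanish at \(t=0\).
Apply the product rule \(\DD(fg)=f\DD g+g\DD f+2\nabla f\cdot\nabla g\) to \(P_t(m')=\sum_mP_{t-1}(m)p_t(m'\mid m)\).
This gives
\[
\DD P_t(m')=\sum_mp_t(m'\mid m)\,\DD P_{t-1}(m)+\E[\ind\{M_t=m'\}(w_t+2g_t\cdot u_{t-1})].
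\]
By induction and the Markov property, the first sum equals \(\E[\ind\{M_t=m'\}Z_{t-1}]\).
This proves Equation~\eqref{eq:score}.
The product rules for \(\nabla\) and \(\nabla^2\) give the other identities in the same way.
\end{proof}

\subsubsection{Local Bounds and the Two Memories}

The quantum register enters through the first bound in the next lemma.

\begin{lemma}[Local bounds]\label{lem:local}
Conditional on the past, \(w_t,g_t,H_t\) have mean zero.
For every tangent vector \(v\) and symmetric matrix \(A\) on the tangent space, their conditional moments satisfy
\[
\E w_t^2\le Cdr,\qquad\E(v\cdot g_t)^2\le C\|v\|^2,\qquad\E\langle A,H_t\rangle^2\le Cd\|A\|^2.
\]
Moreover, \(\|g_t\|\le C\sqrt d\) and \(\|H_t\|\le Cd\) for every outcome.
\end{lemma}

The first two moment bounds are the local measurement bounds of \citet{li}.
Appendix~\ref{app:local} proves the rest.
The classical memory enters through the following lemma, proved in Appendix~\ref{app:compress}.

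\begin{lemma}[Compression of a martingale]\label{lem:compress}
Let \(X_1,\ldots,X_J\) be martingale differences in a Euclidean space of dimension at most \(4d^2\).
Suppose that \(\|X_t\|\le1\) and that each conditional covariance is at most \(I/d\).
Then every random variable \(M\) with at most \(2^s\) values satisfies
\[
\E\Big\|\E\Big[\sum_tX_t\Bigm|M\Big]\Big\|^2\le C(1+s\kappa_J).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:info}(a)]
Equation~\eqref{eq:grad} says that \(u_t=\E[\sum_{j\le t}g_j\mid M_t]\).
Apply Lemma~\ref{lem:compress} to the vectors \(g_j/(C\sqrt d)\), padded with zeros, to get \(\E\|u_t\|^2\le Cd(1+s\kappa_J)\) for \(t\le J\).
The summands of \(Z_J\) are martingale differences, so Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:Z}
\E Z_J^2\le C\sum_{t\le J}\big(dr+\E\|u_{t-1}\|^2\big)\le CJd(r+s\kappa_J).
\end{equation}
A Laplacian integrates to zero on the sphere.
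Averaging Equation~\eqref{eq:score} over \(\psi\) therefore yields
\[
4d\theta\,\partial_\theta Q_\theta(m)=\E_\psi\E[\ind\{M_J=m\}Z_J].
\]
By Cauchy--Schwarz, \(I(Q_\theta)\le\E_\psi\E Z_J^2/(4d\theta)^2\), which proves the claim.
\end{proof}

\subsubsection{Controlling Information Accumulation in Long Experiments}

A \emph{block} is a sequence of at most \(d\) consecutive rounds.
Let \(P^a_m(\theta,\psi)\) be the probability that it ends in state \(m\) when started in state \(a\), and define
\[
\Phi_a(\psi)=\sum_m\frac{(\Lap P^a_m)^2}{P^a_m}.
\]

\begin{lemma}[Laplacian of a block]\label{lem:block}
For every block and every \(\theta\in[1/3,2/3]\),
\[
\E_\psi\max_a\Phi_a(\psi)\le
\begin{cases}
Cd^2sn^4&\text{if }r=1,\\
Cd^2s^8&\text{if }s\ge n.
\end{cases}
\]
\end{lemma}

Appendices~\ref{app:single} and~\ref{app:general} prove the two cases.
The first rests on the following simulation, which needs no memory restriction and is proved in Appendix~\ref{app:simulation}.

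\begin{lemma}[One Gaussian observation suffices]\label{lem:simulation}
For every sufficiently large \(d\), there is \(h\in[c/n^2,1]\) with the following property.
Fix \(\theta\in[1/3,2/3]\) and any adaptive sequence of at most \(2d\) single-copy POVMs.
There is a randomized map, independent of \(\psi\), whose output on
\[
Y=\sqrt d\,\psi+\sqrt{2h}\,G,\qquad G\sim N(0,I_{2d}),
\]
is within total variation \(d^{-12}\) of the measurement record on copies of \(\rho_{\theta,\psi}\), for every unit vector \(\psi\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:info}(b) and (c)]
For \(J\le d\), we have \(\kappa_J\le Cn\), and both claims follow from part (a).
For \(J>d\), split the rounds into at most \(2J/d\) blocks.
In each block, use \(4d\theta\,\partial_\theta=\DD-\Lap\) with Equations~\eqref{eq:score} and~\eqref{eq:Z}.
For every \(a\) and \(\psi\), this gives
\[
\sum_m\frac{(\partial_\theta P^a_m)^2}{P^a_m}\le C\big(r+sn+d^{-2}\Phi_a(\psi)\big).
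\]
Given \(\psi\), the states at block boundaries form a Markov chain.
By the chain rule, their joint Fisher information is at most the sum, over blocks, of the maximum of this bound over \(a\).
Discarding \(\psi\) and all states but the last cannot increase Fisher information.
Averaging over \(\psi\) and applying Lemma~\ref{lem:block} proves both claims.
\end{proof}

\subsubsection{From Information to Testing and Estimation}

\begin{proposition}[Testing]\label{prop:test}
Let \(s\ge n\) and \(0<\eps\le1\).
Suppose that a \(J\)-round \((r,3s)\)-protocol has \(\TV(Q_\theta,Q_{\theta'})\ge1/4\) for some \(\theta,\theta'\in[1/3,2/3]\) with \(|\theta-\theta'|\le16\eps\).
Then \(J\ge c\max\{\eps^{-2},B/\Gamma\}\).
\end{proposition}

\begin{proof}
Total variation is at most half the integral of \(\sqrt{I}\) between the two parameters.
Hence \(I\ge c\eps^{-2}\) at some intermediate parameter, and Equation~\eqref{eq:old} gives \(J\ge cR_{d,r}(\eps)\).
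Since \(\Gamma\ge c\), it remains to treat the second term of \(B\).

Parts (b) and (c) of Lemma~\ref{lem:info} do so for the second and third values in Equation~\eqref{eq:loss}.
For the first value, we may assume that \(J<B\le d\).
Put \(\ell=\log(e+d/B)\le Cn\).
Then \(\kappa_J\le Cn/\ell^2\), and part (a) gives
\[
\eps^{-2}\le C\frac Jd\left(r+\frac{sn}{\ell^2}\right)\le C\frac Jd\cdot\frac{n^2}{\ell^2}\left(r+\frac sn\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let an estimator have finite worst-case expected cost \(N\).
The purities at \(\theta=1/2\) and \(\theta'=1/2+4\eps\) differ by more than \(2\eps\).
Run the estimator for at most \(J=\lceil2N\rceil+1\) rounds.
Answer \(1\) if it has not stopped or if its output exceeds the midpoint of the two purities.
By Markov's inequality, this answer has probability at most \(1/2\) at \(\theta\).
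It has probability at least \(3/4\) at \(\theta'\).

Two absorbing states can hold the answer until round \(J\), so the test uses at most \(s+1\) bits.
Proposition~\ref{prop:test} now gives \(N\ge cB/\Gamma\).
For small \(\eps_0\), the bound \(J\ge c\eps^{-2}\) absorbs the rounding.
\end{proof}

\section{Purest State Identification}

\begin{theorem}[Identification with two memories]\label{thm:id}
There are universal constants \(\Delta_0,C_0>0\) such that, for \(K\ge2\), \(0<\Delta\le\Delta_0\), and \(s\ge C_0\log^2(Kd/\Delta)\),
\[
cKB/\Gamma\le T^\star_{K,d,r,s}(\Delta)\le CKB\log K,
\]
where \(B\) and \(\Gamma\) are evaluated at accuracy \(\Delta\).
\end{theorem}

\subsection{Upper Bound}

Visit the sources in order.
For each one, take the median of \(O(\log K)\) runs of the estimator in Appendix~\ref{app:upper}, using accuracy \(\Delta/8\) and \(\lfloor s/2\rfloor\) bits.
Clip each estimate to \([0,1]\) and round it to a multiple of \(\Delta/8\).
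The remaining bits hold these estimates, the largest median so far, and its source.
With probability at least \(3/4\), every median is within \(\Delta/4\) of its purity, and the largest belongs to the purest source.

\subsection{Lower Bound}

Suppose that a protocol has budget \(T\).
Since \(B\le d/\Delta^2\), we may assume that \(T\le Kd/\Delta^2\).
Give the sources independent Haar directions, with weight \(1/2\) for source \(1\) and \(1/2-8\Delta\) for the others.
Under this prior, some source \(j\ge2\) is selected in at most \(T/(2(K-1))\) rounds on average.
The alternative raises its weight to \(1/2+8\Delta\).
For small \(\Delta_0\), both instances have gap at least \(\Delta\).

A tester for source \(j\) places the other directions in its seed and simulates all rounds on the other sources.
It stores the protocol's memory and the simulated round number.
It answers \(1\) if the protocol returns a source other than \(1\) or requests more than \(J=\lceil2T/(K-1)\rceil\) rounds on source \(j\).
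This answer has probability at most \(1/2\) under the base prior and at least \(3/4\) under the alternative.
With absorbing states, the tester uses at most \(3s\) bits.
Proposition~\ref{prop:test} gives \(T\ge cKB/\Gamma\) and completes the proof of Theorem~\ref{thm:id}.

\section{Discussion}

We conjecture that \(N^\star_{d,r,s}(\eps)=\widetilde\Theta(B)\) for all parameters in Theorem~\ref{thm:main}.
Our bounds can leave a polynomial gap only when \(B>d\), both \(r\) and \(s\) are superpolylogarithmic, and \(r<s^8\).
The argument in Appendix~\ref{app:single} uses \(r=1\) only through Lemma~\ref{lem:simulation}.
Extending that simulation to two-copy rounds with polylogarithmic precision would therefore prove the conjecture.
Our bounds also rely on the reset, which makes the classical memory a Markov chain.

\section{Conclusion}

Without quantum memory, the sample complexity established by \citet{li} can be attained only with exponentially many classical bits.
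In the regimes of Table~\ref{tab:results}, limiting these bits adds the term \(d/((r+s/n)\eps^2)\), up to the stated factors.
This term gives the rate at which classical storage can replace a quantum register.

\section*{AI Use Statement}
This manuscript, including its proofs, was written by an AI system, Claude.
It has not been independently refereed.

\appendix
\section{Purity Estimation: Lower Bound}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

The means vanish because transition probabilities sum to one.
\citet{li} prove that \(\E w_t^2\le Cdr\) and \(\E g_tg_t^\T\preceq CI\) for every round of the reset model, every \(\psi\), and every \(\theta\in[1/3,2/3]\).
Their identity \(\Lap p=-4d\theta\,\partial_\theta p+pw\) shows that their \(w\) is ours.
Passing from the measurement outcomes to \(M_t\) takes conditional expectations and preserves both bounds.

For a positive definite state \(D\) with eigenvalues \(\lambda_i\), and a Hermitian \(X\) written in its eigenbasis, define the norms
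\[
|X|_\infty=\|D^{-1/2}XD^{-1/2}\|_\op,\qquad|X|_2^2=\sum_{i,j}\frac{2|X_{ij}|^2}{\lambda_i+\lambda_j}.
\]
Every POVM \(\{E_y\}\) satisfies
\[
|\tr(E_yX)|\le|X|_\infty\tr(E_yD),\qquad\sum_y\frac{\tr(E_yX)^2}{\tr(E_yD)}\le|X|_2^2.
\]
The second inequality is the quantum Fisher information bound \citep{bc}.
Both norms of \(X\otimes\rho\) relative to \(\rho\otimes\rho\) equal those of \(X\) relative to \(\rho\).

The eigenvalue of \(\rho=\rho_{\theta,\psi}\) is at least \(1/3\) on \(\psi\) and at least \(1/(3d)\) on \(\psi^\perp\).
The derivative \(\partial_v\rho=\theta(v\psi^\dagger+\psi v^\dagger)\) has entries only between these two subspaces, and \(\|\partial_v\rho\|\le\|v\|\).
Thus \(|\partial_v\rho|_\infty\le3\sqrt d\|v\|\), which gives \(\|g_t\|\le C\sqrt d\).

Now let \(A=\sum_j\beta_jv_jv_j^\T\), with a real orthonormal tangent basis \(v_j\) and \(\|A\|\le1\).
Then
\[
\langle A,\nabla^2(\rho\otimes\rho)\rangle=X\otimes\rho+\rho\otimes X+X',
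\]
where
\[
X=2\theta\sum_j\beta_jv_jv_j^\dagger-2\theta\tr(A)\psi\psi^\dagger,\qquad X'=2\sum_j\beta_j\,\partial_{v_j}\rho\otimes\partial_{v_j}\rho.
\]
The first sum in \(X\) is \(FAF^\dagger\), where \(F=(I\ \ iI)\) identifies \(\RR^{2d}\) with \(\CC^d\).
It therefore has norm at most \(2\).
Also, \(|\tr A|\le\sqrt{2d}\).
Hence \(|X|_\infty\le Cd\) and \(|X|_2^2\le Cd\).

The map \(v\mapsto\partial_v\rho\) is a contraction, so \(\|X'\|\le2\).
Every nonzero entry of \(X'\) joins two eigenvalues of \(\rho\otimes\rho\) whose geometric mean is at least \(1/(9d)\).
Hence \(|X'|_\infty\le Cd\) and \(|X'|_2^2\le Cd\).
The triangle inequality gives both claims about \(H_t\).\qed

\subsection{Proof of Lemma~\ref{lem:compress}}\label{app:compress}

We use the matrix Chernoff bound for adapted sequences \citep{tropp}.
Suppose that \(D\times D\) matrices satisfy \(0\preceq A_t\preceq bI\) and that their conditional means sum to at most \(\mu I\) almost surely.
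Then
\begin{equation}\label{eq:chernoff}
\Pr\Big(\Big\|\sum_tA_t\Big\|_\op\ge x\Big)\le D(e\mu/x)^{x/b}\qquad\text{for }x\ge\mu.
\end{equation}

Put \(V=\sum_tX_t\), \(\alpha=J/d\), \(\ell=\log(e+1/\alpha)\), and \(x=9(\alpha+\ell^{-1}\log d)\).
Since \(1\le\ell\le3\log d\), we have \(x\ge9\alpha+3\), and therefore \(x/(e\alpha)\ge e^\ell\).
Let \(\mathcal E\) be the event \(\sum_tX_tX_t^\T\preceq xI\).
Equation~\eqref{eq:chernoff} gives
\[
\Pr(\mathcal E^c)\le4d^2e^{-\ell x}\le4d^{-7}e^{-9\alpha}.
\]
As \(\|V\|\le\alpha d\), it follows that \(\E[\|V\|^2\ind_{\mathcal E^c}]\le1\).

For every real \(y\),
\[
e^{y-y^2/\ell}\le1+y+2e^{\ell/4}y^2.
\]
For \(|y|\le1\), this follows from \(e^y\le1+y+y^2\).
For \(|y|>1\), the left side is at most \(e^{\ell/4}y^2\), while \(1+y+y^2\ge0\).
Apply this inequality successively to \(y=a\cdot X_t\), for a fixed vector \(a\), to get
\[
\E\exp\Big(a\cdot V-\frac1\ell\sum_t(a\cdot X_t)^2\Big)\le\exp(2\alpha e^{\ell/4}\|a\|^2).
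\]
Thus \(\widetilde V=V\ind_{\mathcal E}\) satisfies \(\E e^{a\cdot\widetilde V}\le2e^{\tau\|a\|^2}\), where \(\tau=x/\ell+2\alpha e^{\ell/4}\).
We have \(\tau\le C\kappa_J\), because \(\alpha e^{\ell/4}\le C\alpha\) for \(\alpha\ge1\), and \(\alpha e^{\ell/4}\le C\alpha^{3/4}\le C/\ell^2\) otherwise.

Let \(q_m=\Pr(M=m)\) and \(b_m=\E[\widetilde V\mid M=m]\).
Jensen's inequality gives \(q_me^{a\cdot b_m}\le2e^{\tau\|a\|^2}\).
Taking \(a=b_m/(2\tau)\) yields \(\|b_m\|^2\le4\tau\log(2/q_m)\).
The entropy of \(M\) is at most \(s\log2\), so \(\E\|b_M\|^2\le Cs\kappa_J\).
Adding the contribution of \(\mathcal E^c\) proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:simulation}}\label{app:simulation}

Put \(z=\sqrt d\,\psi\).
A \emph{query} \((v,\tau)\), with \(v\in\CC^d\) a unit vector, returns \(v^\dagger z\) plus independent circular complex Gaussian noise of variance \(1/\tau\).
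Its \emph{precision} is the matrix \(\tau vv^\dagger\).
We simulate the measurements by queries, bound their total precision, and then pool them.

\noindent\textbf{One measurement.}
Every POVM is a postprocessing of one with effects \(d\,vv^\dagger\mu(\mathrm dv)\), where \(\mu\) is a probability measure on unit vectors and \(\E_\mu vv^\dagger=I/d\).
On \(\rho_{\theta,\psi}\), its outcome has density
\[
\theta(|v^\dagger z|^2+\nu),\qquad\nu=(1-\theta)/\theta\in[1/2,2],
\]
relative to \(\mu\).
Set \(U=16d\) and \(\lambda=64\log d\), and repeat the following trial until it accepts.
Draw \(v\sim\mu\) and an independent uniform \(u\in[0,U]\).
Query \(v\) with noise variance \(\nu+u/\lambda\), and accept \(v\) if the answer \(y\) satisfies \(|y|^2\ge u\).

Write \(y=x+\sqrt{u/\lambda}\,\xi'\) with \(x=v^\dagger z+\sqrt\nu\,\xi\), where \(\xi,\xi'\) are independent standard complex Gaussians.
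Except with probability \(2d^{-16}\), both \(|\xi|^2\) and \(|\xi'|^2\) are at most \(\lambda/4\).
On this event, \(|x|\le2\sqrt d\) for large \(d\).
Moreover, the function \(t\mapsto|x+t\xi'/\sqrt\lambda|-t\) is strictly decreasing, with a zero \(t_*\in[2|x|/3,2|x|]\).
The accepted values of \(u\) thus form the interval \([0,t_*^2]\subseteq[0,U]\).

By homogeneity and the phase invariance of \(\xi'\),
\[
\E\big[t_*^2\,\ind\{|\xi'|^2\le\lambda/4\}\bigm|x\big]=c_\lambda|x|^2,\qquad\tfrac49(1-d^{-16})\le c_\lambda\le4,
\]
where \(c_\lambda\) does not depend on \(x\).
Averaging over \(\xi\) gives
\[
U\Pr(\text{accept}\mid v)=c_\lambda(|v^\dagger z|^2+\nu)+O(d^{-15}).
\]
The accepted vector is therefore within total variation \(O(d^{-15})\) of the true outcome.
Since \(\E_\mu|v^\dagger z|^2=1\), each trial accepts with probability at least \(1/(2U)\) for large \(d\).

\noindent\textbf{Total precision.}
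Simulate the measurements in order, allowing \(8dU\) trials in all.
By the binomial Chernoff bound, these suffice except with probability \(e^{-d/2}\).
Each trial has precision at most \(2I\), with conditional mean
\[
\frac Id\cdot\frac1U\int_0^U\frac{\mathrm du}{\nu+u/\lambda}\preceq\frac{\lambda\log(33d)}{dU}\,I.
\]
Let \(\beta=8e^2\lambda\log(33d)=O(n^2)\).
By Equation~\eqref{eq:chernoff}, the total precision is at most \(\beta I\) except with probability \(de^{-\beta/2}\).
Abort before any query that would exceed either limit.
The total error is at most \(O(d^{-14})+e^{-d/2}+de^{-\beta/2}\le d^{-12}\) for large \(d\).

\noindent\textbf{Pooling the queries.}
The resulting query algorithm is defined for every \(z\in\CC^d\), and its total precision \(A\) always satisfies \(A\preceq\beta I\).
Append queries along the eigenvectors of \(\beta I-A\) so that the total precision is exactly \(\beta I\).
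The likelihood ratio of the extended transcript, relative to \(z=0\), is then
\[
\exp\big(2\beta\operatorname{Re}(Y^\dagger z)-\beta\|z\|^2\big),\qquad Y=\frac1\beta\sum_j\tau_jy_jv_j.
\]
This ratio has mean one under \(z=0\) for every \(z\), which determines the Laplace transform of \(Y\).
Under \(z\), it follows that \(Y\) is Gaussian with mean \(z\) and real covariance \(I_{2d}/(2\beta)\).
The ratio depends on the transcript only through \(Y\), so the law of the transcript given \(Y\) does not depend on \(z\).
Sampling from that law gives the required map, with \(h=1/(4\beta)\).\qed

\subsection{Proof of Lemma~\ref{lem:block} for \texorpdfstring{\(r=1\)}{r=1}}\label{app:single}

Within a block, Equation~\eqref{eq:grad} and Lemma~\ref{lem:local} give \(\|u_t\|\le Cd^{3/2}\).
Taking the trace in Equation~\eqref{eq:hess} then gives
\begin{equation}\label{eq:crude}
|\Lap P^a_m|\le Cd^3P^a_m.
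\end{equation}
This settles bounded \(d\), so assume that \(d\) is large.
For each start \(a\), Lemma~\ref{lem:simulation} supplies a randomized map from \(Y\) to the final state.
Call its output law \(\widetilde P^a_m(\psi)\), and define \(\widetilde\Phi_a\) from it in the same way as \(\Phi_a\).

\noindent\textbf{Passing to the simulation.}
Fix numbers \(|c_m|\le1\), and consider \(f=\sum_mc_m(P^a_m-\widetilde P^a_m)\) along a unit-speed great circle.
We have \(|f|\le2d^{-12}\).
The part involving \(P^a\) is a trigonometric polynomial of degree at most \(4d\), bounded by one.
By Bernstein's inequality, its fourth derivative is at most \((4d)^4\) in absolute value.
The part involving \(\widetilde P^a\) is a Gaussian smoothing of a bounded function, so its fourth derivative is at most \(C(d/h)^2\le Cd^4\).

A central difference with step \(d^{-4}\) now gives \(|f''|\le Cd^{-4}\).
Summing over \(2d-1\) orthogonal directions gives \(|\Lap f|\le Cd^{-3}\).
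At a fixed \(\psi\), apply this to the numbers \(A_m=\Lap P^a_m/P^a_m\), rescaled using Equation~\eqref{eq:crude}, with \(A_m=0\) for omitted states.
We obtain
\begin{equation}\label{eq:transfer}
\Phi_a=\sum_m(2A_m\Lap P^a_m-A_m^2P^a_m)\le\sum_m(2A_m\Lap\widetilde P^a_m-A_m^2\widetilde P^a_m)+C\le\widetilde\Phi_a+C.
\end{equation}

\noindent\textbf{An intermediate observation.}
Work in \(\RR^{2d}\), and write \(W=z+\sqrt h\,G\) and \(Y=W+\sqrt h\,G'\), with \(z=\sqrt d\,\psi\) and independent standard Gaussians \(G,G'\).
Let \(F^a_m(w)\) be the probability of output \(m\) given \(W=w\), and put
\[
\Sigma_a(w)=h\sum_m\frac{\nabla F^a_m(w)\nabla F^a_m(w)^\T}{F^a_m(w)},
\]
where these gradients are Euclidean.
The vector \(b_m=\sqrt h\,\nabla F^a_m/F^a_m\) is the conditional mean of \(G'\) given \(W=w\) and output \(m\).
Hence \(\Sigma_a\preceq I\).
The Jensen argument in Appendix~\ref{app:compress}, applied to \(G'\), gives \(\|b_m\|^2\le2\log(1/F^a_m)\).
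Hence \(\tr\Sigma_a\le2s\).

For \(i<j\), let \(O_{ij}=e_ie_j^\T-e_je_i^\T\) and \(D_{ij}f(x)=O_{ij}x\cdot\nabla f(x)\).
These rotation derivatives commute with scaling and with Gaussian smoothing, and \(\Lap=\sum_{i<j}D_{ij}^2\).
In \(\widetilde P^a_m=\E F^a_m(W)\), move one derivative onto \(F^a_m\) and apply the other to the Gaussian density.
This gives
\[
\Lap\widetilde P^a_m=\frac1h\E\sum_{i<j}(O_{ij}z\cdot W)\big(O_{ij}W\cdot\nabla F^a_m(W)\big)=-\frac1h\E\big[\|W\|^2\,z_\perp\cdot\nabla F^a_m(W)\big],
\]
where \(z_\perp\) is the component of \(z\) orthogonal to \(W\).
The second equality uses
\[
\sum_{i<j}(O_{ij}z\cdot W)(O_{ij}W\cdot y)=(z\cdot W)(W\cdot y)-\|W\|^2(z\cdot y).
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:quadratic}
\widetilde\Phi_a(\psi)\le h^{-3}\,\E\big[\|W\|^4\,z_\perp^\T\Sigma_a(W)z_\perp\big].
\end{equation}

\noindent\textbf{Averaging the direction.}
Now let \(\psi\) be uniform.
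Given \(W\) and \(\|z_\perp\|\), the vector \(\zeta=z_\perp/\|z_\perp\|\) is uniform on the unit sphere of \(W^\perp\), a space of dimension \(D=2d-1\).
Let \(G''\) be a standard Gaussian on that space.
Jensen's inequality over its radius gives, conditionally,
\[
\E e^{D\zeta^\T\Sigma_a\zeta/4}\le\E e^{(G'')^\T\Sigma_aG''/4}\le e^{\tr(\Sigma_a)/2}\le e^s.
\]
Summing over the \(2^s\) starts and taking logarithms yields \(\E\max_a\zeta^\T\Sigma_a\zeta\le8s/D\).
Also, \(\|z_\perp\|\le\|z-W\|=\sqrt h\|G\|\), so \(\E[\|W\|^4\|z_\perp\|^2]\le Chd^3\).
Equation~\eqref{eq:quadratic} therefore gives
\[
\E_\psi\max_a\widetilde\Phi_a\le Cd^2s/h^2\le Cd^2sn^4.
\]
Equation~\eqref{eq:transfer} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:block} for \texorpdfstring{\(s\ge n\)}{s at least n}}\label{app:general}

\noindent\textbf{Pointwise derivative bounds.}
Fix \(a\) and \(\psi\), and run the block from \(a\).
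For a unit vector \(v\) and \(t\le d\), Lemma~\ref{lem:local} and the inequality \(e^y\le1+y+y^2\) on \([-1,1]\) give
\[
\E\exp\Big(\frac{v\cdot\sum_{j\le t}g_j}{C\sqrt d}\Big)\le e.
\]
Jensen's inequality then gives \(\|u_t\|\le C\sqrt d\log(e/P_t(M_t))\).
Since there are at most \(2^s\) states,
\begin{equation}\label{eq:tail}
\Pr\big(\|u_t\|>C_1\sqrt d\,(s+x)\big)\le e^{-x}\qquad\text{for }x\ge0,
\end{equation}
with a universal \(C_1\).
In particular, \(\E\|u_t\|^4\le Cd^2s^4\).

Let \(M\) be the final state of the block.
We bound the conditional mean, given \(M\), of each sum in Equation~\eqref{eq:hess}.
Put \(u'_t=u_t\ind\{\|u_t\|\le2C_1s\sqrt d\}\).
By Lemma~\ref{lem:local}, both \(H_t/(Cd)\) and \(g_t(u'_{t-1})^\T/(Cds)\) satisfy the assumptions of Lemma~\ref{lem:compress}.
Their contributions have mean squared norm at most \(Cd^2sn\) and \(Cd^2s^3n\), respectively.
For the remaining terms, martingale orthogonality and Equation~\eqref{eq:tail} give
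\[
\E\Big\|\sum_tg_t(u_{t-1}-u'_{t-1})^\T\Big\|^2\le Cd^3s^2e^{-s}\le Cd^2s^2.
\]
Since \(s\ge n\), we conclude that \(\sum_m\|\nabla^2P^a_m\|^2/P^a_m\le Cd^2s^4\).

Let \(\phi^a=(\sqrt{P^a_m})_m\).
For one coordinate \(\phi=\sqrt P\), with \(u=\nabla P/P\), we have \(\nabla\phi=\phi u/2\) and
\[
\nabla^2\phi=\phi\left(\frac{\nabla^2P}{2P}-\frac{uu^\T}4\right),\qquad\frac{\Lap P}{\sqrt P}=2\Lap\phi+\frac{\phi\|u\|^2}2.
\]
Consequently, at every \(\psi\),
\begin{equation}\label{eq:phi}
\|\nabla^2\phi^a\|^2+d\|\nabla\phi^a\|^2\le Cd^2s^4,\qquad\Phi_a\le8\|\Lap\phi^a\|^2+Cd^2s^4.
\end{equation}

\noindent\textbf{Moments of the Laplacian.}
Put \(\Lambda=(-\Lap)^{1/2}\), and write \(\|\cdot\|_p\) for the norm in \(L^p\) of the uniform measure.
The sphere has nonnegative Ricci curvature.
The Riesz transform bound of \citet{cd} therefore states that
\[
\|\nabla\Lambda^{-1}f\|_p\le C\max\{p,p/(p-1)\}\|f\|_p
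\]
for mean-zero \(f\) and \(1<p<\infty\), with \(C\) independent of the dimension.
By duality, \(\|\Lambda f\|_q\le Cq\|\nabla f\|_q\) for smooth \(f\) and \(q\ge2\).
This inequality extends to vector-valued \(f\) with the same constant.
To see this, apply it to a standard Gaussian combination of the coordinates, average the \(q\)th powers, and use Minkowski's inequality on the right.

The rotation derivatives \(D_{ij}\) commute with \(\Lambda\) and satisfy \(\sum_{i<j}(D_{ij}f)^2=\|\nabla f\|^2\).
Up to sign, they are the coordinates of \(\psi\wedge\nabla f\).
Differentiating this expression gives
\[
\sum_{i<j}\|\nabla D_{ij}f\|^2=\|\nabla^2f\|^2+(2d-2)\|\nabla f\|^2.
\]
Two applications of the vector-valued inequality, followed by Equation~\eqref{eq:phi}, yield
\[
\|\Lap\phi^a\|_q\le Cq\|(\Lambda D_{ij}\phi^a)_{i<j}\|_q\le Cq^2\|(\nabla D_{ij}\phi^a)_{i<j}\|_q\le Cq^2ds^2.
\]
With \(q=2s\), we obtain
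\[
\E_\psi\max_a\|\Lap\phi^a\|^2\le\Big(\sum_a\|\Lap\phi^a\|_q^q\Big)^{2/q}\le Cd^2s^8.
\]
The second part of Equation~\eqref{eq:phi} completes the proof.\qed

\section{Purity Estimation: Upper Bound}\label{app:upper}

\noindent\textbf{Using the quantum register.}
For \(r\ge2\), we use the partial SWAP test of \citet{gong} in the form analyzed by \citet{li}.
With a fresh Haar rotation in each round, it produces independent bits of mean \(\frac{r-1}{2(d-1)}(1-\tr\rho^2)\).
By Chebyshev's inequality, \(O(d/(r\eps^2))\) rounds suffice.
Their sum occupies \(O(\log(d/\eps))\) bits.

\noindent\textbf{Using stored outcomes.}
Let \(m\ge2\) be the largest even integer at most \(\min\{s/(2n),\sqrt d/\eps,d\}\), and let \(L\in[m,d]\) be even.
A batch reads a fresh Haar basis from the seed.
It stores \(m\) outcomes \(X_i\) in that basis and compares them with \(L\) further outcomes \(X'_j\) as these arrive.
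Its statistic is
\[
S=\frac{d+1}{mL}\sum_{i,j}\ind\{X_i=X'_j\}-1.
\]
Let \(q\) be the outcome distribution in the chosen basis.
The conditional mean of \(S\) is \((d+1)\sum_xq_x^2-1\).
Over the basis, this has mean \(\tr\rho^2\) and variance \(O(1/d)\) \citep{all}.
The conditional variance of \(S\) is at most
\[
(d+1)^2\left[\frac{\sum_xq_x^2}{mL}+\Big(\frac1m+\frac1L\Big)\sum_xq_x^3\right].
\]
Haar moments and convexity in \(\rho\) give \(\E\sum_xq_x^2\le2/(d+1)\) and \(\E\sum_xq_x^3\le6/(d+1)^2\).
Since \(m\le L\le d\), it follows that \(\Var S\le C_2d/(mL)\) for a universal \(C_2\ge1\).

Set \(A=4C_2d/(m\eps^2)\), which is at least \(m\).
Take \(L=\min\{d,2\lceil A/2\rceil\}\) and average \(\lceil A/L\rceil\) batches.
The variance is at most \(\eps^2/4\), so the success probability is at least \(3/4\).
The number of copies is
\[
O(A)=O\left(\max\left\{\frac{dn}{s\eps^2},\frac{\sqrt d}\eps,\frac1{\eps^2}\right\}\right).
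\]
The stored outcomes occupy at most \(s/2\) bits.
The total collision count is \(O(mA)=O(d/\eps^2)\), so it fits in the remaining bits when \(C_0\) is large.

For \(r=1\), this cost is already \(O(B)\).
For \(r\ge2\), the cheaper of the two estimators has cost \(O(B)\).
This proves the upper bound in Theorem~\ref{thm:main}.\qed

\end{document}
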